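\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{combelow}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}

\title{On the Almost Sure Convergence of a Monotone Stochastic Differential
Equation with Correction Term: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo\cb{t} and Schindler proved that a stochastic differential equation with
correction term, governed by a monotone and Lipschitz continuous operator $M$,
has a trajectory process that converges almost surely to a zero of $M$ when the
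diffusion term is square-integrable. We prove their theorem in less than a page,
using It\^o's formula for the squared norm and martingale convergence. The noise
in the energy identity depends affinely on the reference zero, so two convergent
martingales control the distance to all zeros at once. One limit point then
identifies the limit. No separability argument, Barbalat-type estimate or Opial
lemma is needed. The proof also removes the smallness condition on the correction
parameter and the assumption that $M(X(\cdot))$ is an It\^o process. It applies to
every continuous monotone operator, under a divergence condition on the parameter
functions that cannot be weakened.
\end{abstract}

\noindent\textbf{Key words.} monotone equation, stochastic differential equation,
correction term, almost sure convergence

\noindent\textbf{AMS subject classification.} 34F05, 47H05, 60H10

\section{Introduction}\label{sec:intro}

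Let $M:\R^n\to\R^n$ be continuous and monotone, that is,
$\langle M(x)-M(y),x-y\rangle\geq 0$ for all $x,y\in\R^n$. We are interested in
the equation
\begin{equation}\label{eq:zero}
  M(x)=0,
\end{equation}
whose solution set $\zer M$ is supposed to be nonempty. The optimality conditions
of smooth convex minimization problems and of smooth convex-concave minimax
problems are of this form.

As a model for solving \eqref{eq:zero} from noisy evaluations of $M$, Bo\cb{t} and
Schindler \cite{BS} introduced the system
\begin{equation}\tag{SDE-M}\label{eq:sde}
\begin{cases}
  d\big(X(t)+\mu(t)M(X(t))\big)
   =-\big(\gamma(t)-\dot\mu(t)\big)M(X(t))\,dt+\sigma(t,X(t))\,dW(t)
   \quad\forall t>0,\\
  X(0)=X_0\in\R^n.
\end{cases}
\end{equation}
Here $\mu$ and $\gamma$ are positive parameter functions and $W$ is an
$m$-dimensional Brownian motion. The diffusion term
$\sigma:\R_+\times\R^n\to\R^{n\times m}$ is measurable and satisfies, in the
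Frobenius norm and for some constants $c_\sigma,\sigma_*>0$,
\begin{equation}\label{eq:sigma}
  \|\sigma(t,x)-\sigma(t,y)\|_F\leq c_\sigma\|x-y\|
  \quad\text{and}\quad
  \sigma_\infty(t):=\sup_{z\in\R^n}\|\sigma(t,z)\|_F\leq\sigma_*
  \qquad\forall t\geq0\ \ \forall x,y\in\R^n.
\end{equation}

Their main result, \cite[Theorem 2.4]{BS}, is set in the case where $M$ is
$L$-Lipschitz continuous, $X$ and $M(X(\cdot))$ are It\^o processes, $\mu$ is
continuously differentiable and nonincreasing, and
\begin{equation}\label{eq:BS1}
  0<\mu_{\rm low}\leq\mu(t)
  \quad\text{and}\quad
  0<\gamma_{\rm low}\leq\gamma(t)\leq\gamma_{\rm up}\qquad\forall t\geq0 .
\end{equation}
It states that if $\sigma_\infty$ is square-integrable, then $X$ is bounded both
in mean square and almost surely. If moreover
\begin{equation}\label{eq:BS2}
  \inf_{t\geq0}\dot\mu(t)>-\infty\quad\text{and}\quad L\mu(0)<1,
\end{equation}
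then, almost surely, $\|M(X(t))\|\to0$, the distance from $X(t)$ to every zero of
$M$ converges, and $X(t)$ converges to a zero of $M$. The purpose of this note is
to give a short proof of all these statements.

\subsection{Related works}

For $\sigma=0$ and $\gamma=\mu$, the system \eqref{eq:sde} is the regularized
Newton dynamics of Attouch and Svaiter \cite{AS}. They studied it through Minty's
change of variable, which in the present setting reads $Z=X+\mu M(X)$. The same
variable is used in \cite{BS} to construct the solution, and the anchor function
of that paper equals $\frac12\|Z-p\|^2$ with $p\in\zer M$.

The convergence proof in \cite{BS} adapts a scheme that Maulen-Soto, Fadili and
Attouch \cite[Theorem 3.1]{MFA} developed for the stochastic gradient flow. It has
three ingredients.
\begin{enumerate}[(a)]
\item For each fixed $p\in\zer M$, It\^o's formula and a semimartingale
convergence theorem show that the anchor function converges outside a null set.
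This set depends on $p$, whereas the limit of the trajectory is random. The
dependence is removed by approximating $p$ from a countable dense subset of
$\zer M$, an argument known from the work of Combettes and Pesquet
\cite[Proposition 2.3]{CP} in discrete time.
\item The integrability of $\|M(X(\cdot))\|^2$ is upgraded to $\|M(X(t))\|\to0$ by
a contradiction argument in the style of Barbalat's lemma. It rests on estimates
for the oscillation of $X$ on short intervals and on the convergence of
$R(t)=\int_0^t\sigma(s,X(s))\,dW(s)$. This is the longest part of the proof in
\cite{BS}, and it is the reason for \eqref{eq:BS2}.
\item By (b), all limit points of the trajectory are zeros of $M$, and Opial's
lemma gives convergence.
\end{enumerate}

The separability argument of (a) is still used in later work, for instance for
stochastic Heavy Ball dynamics \cite[Theorem 2.2]{BS2} and by Garrido,
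P\'erez-Aros and Staudigl for stochastic differential inclusions governed by a
maximally monotone operator \cite[Theorem 4.1]{GPS}. When $\mu$ and $\gamma$ are
constant, $Z$ solves an equation with a time-independent cocoercive drift. This
special case can therefore be deduced, without \eqref{eq:BS2}, from the results of
\cite{MFA} on cocoercive operators or those of \cite{GPS} on demipositive
operators. Such a deduction leaves the work to those theorems, and we use neither.

\subsection{Our contributions}

In Section \ref{sec:main}, we prove the theorem of Bo\cb{t} and Schindler
(Theorem \ref{thm:main}) by means of two observations.

First, the energy identity at $p$ is a linear combination of the energy identity
at one fixed zero and of the equation itself. Its noise term is
$2N(t)-2\langle p,R(t)\rangle$, where neither $N$ nor $R$ depends on $p$. On every
path along which $N$ and $R$ converge, $\|Z(t)-p\|$ thus converges for all
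$p\in\zer M$. This replaces the separability argument in (a).

Second, it is then enough to find a single limit point of $Z$ in $\zer M$, and for
this $\liminf_{t\to+\infty}\|M(X(t))\|=0$ suffices. The convergence
$\|M(X(t))\|\to0$ follows at the very end from the continuity of $M$. Hence (b)
and (c) disappear.

The building blocks are not new. For fixed $p$, the energy identity is equation
(14) of \cite{BS}. The affine nature of a difference of squared distances is what
underlies Opial's lemma. That one limit point in the target set forces convergence
is a classical principle for Fej\'er monotone sequences; see \cite[Chapter 5]{BC}
and, in the stochastic case, \cite[Proposition 2.3]{CP}. Our contribution is the
short proof obtained by combining them in this way. It relies only on the textbook
results stated in the Appendix.

The proof needs neither the Lipschitz continuity of $M$ nor an It\^o decomposition
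of $M(X(\cdot))$, and it replaces \eqref{eq:BS1} and \eqref{eq:BS2} by the single
condition $\int_0^{+\infty}\gamma(s)\mu(s)\,ds=+\infty$. In Section
\ref{sec:assumptions}, we show that this condition is sharp and that the It\^o
decomposition can indeed fail. We do not revisit the convergence rates or the
algorithms of \cite{BS}.

\section{Continuous time system: well-posedness and almost sure convergence}
\label{sec:main}

We work on a filtered probability space
$(\Omega,\mathcal F,\{\mathcal F_t\}_{t\geq0},\mathbb P)$ satisfying the usual
conditions, on which $W$ is an $\{\mathcal F_t\}$-Brownian motion. From now on,
$M$ is continuous and monotone, $\sigma$ satisfies \eqref{eq:sigma}, and
\begin{equation}\label{eq:param}
\begin{cases}
  \mu:\R_+\to(0,+\infty)\text{ is continuously differentiable and nonincreasing},\\
  \gamma:\R_+\to(0,+\infty)\text{ is measurable and bounded on bounded intervals}.
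\end{cases}
\end{equation}
We write $\lambda:=\gamma-\dot\mu$, so that $\lambda\geq\gamma>0$.

\begin{defi}\label{def:solution}
A \emph{trajectory process} of \eqref{eq:sde} is a continuous adapted process $X$
with $X(0)=X_0$ such that
\[
  Z(t):=X(t)+\mu(t)M(X(t))\quad\text{and}\quad
  R(t):=\int_0^t\sigma(s,X(s))\,dW(s)
\]
satisfy, almost surely (a.s.),
\begin{equation}\label{eq:Z}
  Z(t)=Z(0)-\int_0^t\lambda(s)M(X(s))\,ds+R(t)\qquad\forall t\geq0 .
\end{equation}
For $\nu\geq2$, we write $X\in S^\nu_n$ if
$\E\big(\sup_{t\in[0,T]}\|X(t)\|^\nu\big)<+\infty$ for every $T>0$.
\end{defi}

For completeness, we first check that the equation is well posed. The argument is
that of \cite[Theorem 2.2]{BS} in condensed form, and the convergence proof does
not depend on it.

\begin{thm}\label{thm:existence}
The system \eqref{eq:sde} has a unique trajectory process, and this process
belongs to $S_n^\nu$ for every $\nu\geq2$.
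\end{thm}

\begin{proof}
By Theorem \ref{thm:minty}, $J_t:=(\Id+\mu(t)M)^{-1}$ is defined on all of $\R^n$.
If $x=J_t(z)$ and $x'=J_t(z')$, then expanding the square and using monotonicity
gives
\[
  \|z-z'\|^2\geq\|x-x'\|^2+\mu(t)^2\|M(x)-M(x')\|^2 .
\]
Hence $J_t$ is $1$-Lipschitz and $M\circ J_t$ is $1/\mu(t)$-Lipschitz. The point
$x=J_s(z)$ also equals $J_t\big(z+(\mu(t)-\mu(s))M(x)\big)$. Therefore
$\|J_t(z')-J_s(z)\|\leq\|z'-z\|+|\mu(t)-\mu(s)|\,\|M(x)\|$, and
$(t,z)\mapsto J_t(z)$ is continuous. Consequently, $X(t)=J_t(Z(t))$ sets up a
one-to-one correspondence between trajectory processes and continuous adapted
solutions of
\[
  dZ(t)=-\lambda(t)M\big(J_t(Z(t))\big)\,dt+\sigma\big(t,J_t(Z(t))\big)\,dW(t),
  \qquad Z(0)=X_0+\mu(0)M(X_0).
\]
The coefficients of this equation are Lipschitz in $z$ and bounded at $z=0$,
uniformly on bounded time intervals. The claim follows from Theorem \ref{thm:sde}
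and the bound $\|X(t)\|\leq\|Z(t)\|+\|J_t(0)\|$.
\end{proof}

We come to the main result. Since \eqref{eq:BS1} implies \eqref{eq:div} below, it
contains \cite[Theorem 2.4]{BS}.

\begin{thm}\label{thm:main}
Let $\zer M\neq\emptyset$, let $\int_0^{+\infty}\sigma_\infty(s)^2\,ds<+\infty$,
and let $X$ be the trajectory process of \eqref{eq:sde}. Then:
\begin{enumerate}
\item[(i)] $\sup_{t\geq0}\E(\|X(t)\|^2)<+\infty$;
\item[(ii)] $\sup_{t\geq0}\|X(t)\|<+\infty$ a.s.
\end{enumerate}
Suppose further that
\begin{equation}\label{eq:div}
  \int_0^{+\infty}\gamma(s)\mu(s)\,ds=+\infty .
\end{equation}
Then:
\begin{enumerate}
\item[(iii)] almost surely, $\|M(X(t))\|\to0$ and $\|X(t)-p\|$ has a finite limit
for every $p\in\zer M$, as $t\to+\infty$;
\item[(iv)] $X(t)$ converges a.s.\ to a $\zer M$-valued random variable $x^*$ as
$t\to+\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
After a translation, we may assume that $0\in\zer M$. For $p\in\zer M$ we have
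$\langle M(X(t)),X(t)-p\rangle\geq0$, and therefore
\begin{equation}\label{eq:mono}
  \|X(t)-p\|\leq\|Z(t)-p\|
  \quad\text{and}\quad
  \langle M(X(t)),Z(t)-p\rangle\geq\mu(t)\|M(X(t))\|^2 .
\end{equation}
Set
\begin{gather*}
  N(t):=\int_0^t\langle\sigma(s,X(s))^\top Z(s),dW(s)\rangle,\qquad
  A(t):=\int_0^t\|\sigma(s,X(s))\|_F^2\,ds,\\
  U_p(t):=2\int_0^t\lambda(s)\langle M(X(s)),Z(s)-p\rangle\,ds .
\end{gather*}
By \eqref{eq:mono}, $U_p$ is nonnegative and nondecreasing. It\^o's formula
(Proposition \ref{prop:ito}) gives, almost surely,
\begin{equation}\label{eq:ito}
  \|Z(t)\|^2+U_0(t)=\|Z(0)\|^2+A(t)+2N(t)\qquad\forall t\geq0 .
\end{equation}

(i) Let $C:=\|Z(0)\|^2+\int_0^{+\infty}\sigma_\infty(s)^2\,ds$. By \eqref{eq:mono}
and \eqref{eq:ito},
\begin{equation}\label{eq:dom}
  \|X(t)\|^2\leq C+2N(t)\qquad\forall t\geq0 .
\end{equation}
Thus $C+2N$ is a nonnegative local martingale. By Theorem \ref{thm:mart}(i),
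$\E(\|X(t)\|^2)\leq C$ for all $t\geq0$, and $N(t)$ converges a.s.\ to a finite
limit.

(ii) The martingale $R$ also converges a.s., by Theorem \ref{thm:mart}(ii), and $A$
is nondecreasing and bounded. Let $\Omega_0$ be an event of probability one on
which $X$ is continuous, \eqref{eq:Z} and \eqref{eq:ito} hold, and $N$ and $R$
converge. \emph{We fix $\omega\in\Omega_0$; the rest of the argument is
deterministic.}

Let $p\in\zer M$ be arbitrary. Taking the inner product of \eqref{eq:Z} with $-2p$
and adding the result, together with $\|p\|^2$, to \eqref{eq:ito}, we get
\begin{equation}\label{eq:key}
  \|Z(t)-p\|^2+U_p(t)=\|Z(0)-p\|^2+A(t)+2N(t)-2\langle p,R(t)\rangle
  \qquad\forall t\geq0 .
\end{equation}
The right-hand side has a finite limit. So the nondecreasing function $U_p$ is
bounded, hence convergent, and it follows that
\begin{equation}\label{eq:fejer}
  \lim_{t\to+\infty}\|Z(t)-p\|\ \text{ exists and is finite for every }p\in\zer M .
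\end{equation}
In particular, $Z$ is bounded, and so is $X$ by \eqref{eq:mono}.

(iii) and (iv) By \eqref{eq:mono} and $\lambda\geq\gamma$,
\[
  2\int_0^{+\infty}\gamma(s)\mu(s)\|M(X(s))\|^2\,ds
  \leq\lim_{t\to+\infty}U_0(t)<+\infty .
\]
In view of \eqref{eq:div}, there are times $t_k\to+\infty$ with $M(X(t_k))\to0$.
As $X$ is bounded, we may assume that $X(t_k)$ converges to some $x^*$. Then
$M(x^*)=0$ by continuity, and $Z(t_k)\to x^*$ because $0<\mu\leq\mu(0)$. For
$p=x^*$, the limit in \eqref{eq:fejer} is therefore zero, and \eqref{eq:mono}
yields
\[
  \|X(t)-x^*\|\leq\|Z(t)-x^*\|\to0\quad\text{as }t\to+\infty .
\]
Consequently, $M(X(t))\to M(x^*)=0$ and $\|X(t)-p\|\to\|x^*-p\|$ for every $p$.
Finally, we put $x^*:=0$ outside $\Omega_0$. Then
$x^*=\lim_{k\to+\infty}\mathbf 1_{\Omega_0}X(k)$ is a $\zer M$-valued random
variable.
\end{proof}

\begin{rmk}
The convergence in (iv) also holds in mean square. By Doob's inequality and the
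bound $\E(\|Z(s)\|^2)\leq C$, which follows from \eqref{eq:ito} as in (i),
\[
  \E\Big(\sup_{t\geq0}N(t)^2\Big)
  \leq4\int_0^{+\infty}\sigma_\infty(s)^2\,\E(\|Z(s)\|^2)\,ds\leq4C^2 .
\]
So \eqref{eq:dom} gives $\E\big(\sup_{t\geq0}\|X(t)\|^2\big)\leq5C$, and dominated
convergence applies. A maximal bound of this type appears for differential
inclusions in \cite[Theorem 4.1(b)]{GPS}.
\end{rmk}

\section{Continuous time system: the role of the assumptions}
\label{sec:assumptions}

The following remarks are not needed for Theorem \ref{thm:main}.

\begin{rmk}[Condition \eqref{eq:div} is sharp]
Let $\mu$ and $\gamma$ be any functions that satisfy \eqref{eq:param} and violate
\eqref{eq:div}. Take $n=2$, $M(x_1,x_2)=(-x_2,x_1)$, $\sigma=0$ and $X_0\neq0$, so
that $\zer M=\{0\}$. Since $\langle M(x),x\rangle=0$ and $\|M(x)\|=\|x\|$, we have
$\|Z\|^2=(1+\mu^2)\|X\|^2$ and $\frac{d}{dt}\|Z\|^2=-2\lambda\mu\|X\|^2$ almost
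everywhere. Hence
\[
  \|Z(t)\|^2
  =\|Z(0)\|^2\exp\Big(-\int_0^t\frac{2\lambda(s)\mu(s)}{1+\mu(s)^2}\,ds\Big)
  \geq\|Z(0)\|^2\exp\Big(-\mu(0)^2-2\int_0^{+\infty}\gamma(s)\mu(s)\,ds\Big)>0 .
\]
Thus $\|M(X(t))\|=\|X(t)\|$ stays away from zero, and both (iii) and (iv) fail.
\end{rmk}

\begin{rmk}[$M(X(\cdot))$ need not be an It\^o process]
Take $n=m=1$, $M(x)=x^+:=\max(x,0)$, $\mu=\gamma=\frac12$, $\sigma(t,x)=e^{-t}$ and
$X_0=0$. These data satisfy \eqref{eq:sigma}, \eqref{eq:BS1} and \eqref{eq:BS2},
and $\sigma_\infty$ is square-integrable. We have $M(X)=\frac23Z^+$ and
$dZ=-\frac13Z^+dt+e^{-t}dW$, whence $Z\leq R$. If $\ell$ denotes the local time of
$Z$ at $0$, Tanaka's formulas \cite[Chapter VI, \S1]{RY} read
\[
  Z^+(t)=\int_0^t\mathbf 1_{\{Z(s)>0\}}\,dZ(s)+\tfrac12\ell(t),\qquad
  Z^-(t)=-\int_0^t\mathbf 1_{\{Z(s)\leq0\}}e^{-s}\,dW(s)+\tfrac12\ell(t).
\]
The second gives $\E(\ell(t))=2\E(Z^-(t))\geq2\E(R^-(t))>0$ for $t>0$. The measure
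$d\ell$ is carried by $\{t:Z(t)=0\}$, which is Lebesgue negligible by the
occupation times formula. By the first formula, the finite variation part of
$M(X(\cdot))$ thus has a singular component with positive probability, so
$M(X(\cdot))$ is not an It\^o process. Applying It\^o's formula to $Z$, rather
than to the pair $(X,M(X))$, is what allows Theorem \ref{thm:main} to cover this
example.
\end{rmk}

\begin{rmk}[Dimension]
The extraction of a convergent subsequence from $(X(t_k))_{k\geq0}$ uses that the
space is finite-dimensional. Our argument does not replace Opial's lemma in proofs
of weak convergence in Hilbert spaces, such as the one in \cite{BS2}.
\end{rmk}

\appendix
\section{Appendix}

We state here the standard results on which Section \ref{sec:main} relies. The
first two are used only for well-posedness.

\begin{thm}[{Minty; \cite[Corollary 20.28 and Theorem 21.1]{BC}}]\label{thm:minty}
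If $M:\R^n\to\R^n$ is continuous and monotone, then $\Id+rM$ is a bijection of
$\R^n$ for every $r>0$.
\end{thm}

\begin{thm}[{\cite[Theorems 5.2.5 and 5.2.9, Problem 5.3.15]{KS}}]\label{thm:sde}
Let $F:\R_+\times\R^n\to\R^n$ and $G:\R_+\times\R^n\to\R^{n\times m}$ be
measurable. Suppose that for every $T>0$ there is $K_T\geq0$ such that, for all
$t\in[0,T]$ and $z,z'\in\R^n$,
\[
  \|F(t,z)-F(t,z')\|+\|G(t,z)-G(t,z')\|_F\leq K_T\|z-z'\|,\qquad
  \|F(t,0)\|+\|G(t,0)\|_F\leq K_T .
\]
Then, for every initial point in $\R^n$, the equation
$dZ=F(t,Z)\,dt+G(t,Z)\,dW$ has a continuous adapted solution, unique up to
indistinguishability, and $Z\in S_n^\nu$ for all $\nu\geq2$.
\end{thm}

The convergence proof uses the following case of It\^o's formula and the two
martingale convergence statements after it.

\begin{prop}[{\cite[Theorem 3.3.6]{KS}}]\label{prop:ito}
Let $Z(t)=Z(0)+\int_0^tb(s)\,ds+\int_0^tG(s)\,dW(s)$, where $b$ and $G$ are
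progressively measurable and $\int_0^t(\|b(s)\|+\|G(s)\|_F^2)\,ds<+\infty$ a.s.\
for all $t\geq0$. Then $N(t):=\int_0^t\langle G(s)^\top Z(s),dW(s)\rangle$ is a
continuous local martingale and, almost surely,
\[
  \|Z(t)\|^2=\|Z(0)\|^2+2\int_0^t\langle b(s),Z(s)\rangle\,ds
  +\int_0^t\|G(s)\|_F^2\,ds+2N(t)\qquad\forall t\geq0 .
\]
\end{prop}

\begin{thm}[{\cite[Theorem 1.3.15, Problem 1.5.19 and Section 3.2]{KS}}]
\label{thm:mart}
\leavevmode
\begin{enumerate}
\item[(i)] A nonnegative continuous local martingale $Y$ with $\E(Y(0))<+\infty$
is a supermartingale. In particular, $\E(Y(t))\leq\E(Y(0))$ for all $t\geq0$, and
$Y(t)$ converges a.s.\ to a finite limit as $t\to+\infty$.
\item[(ii)] If $G$ is progressively measurable and
$\E\big(\int_0^{+\infty}\|G(s)\|_F^2\,ds\big)<+\infty$, then
$\int_0^tG(s)\,dW(s)$ is a martingale bounded in $L^2$, and it converges a.s.\ to
a finite limit as $t\to+\infty$.
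\end{enumerate}
\end{thm}

\end{document}
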